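# Conditional Independencies under Product Constraints: Three Cases for One Conditional, Arbitrary Varieties for Several

Claude

*Autonomous unpublished manuscript*

**Abstract**

Independence from Product Constraints (IPC) accepts a non-Markovian Conditional Independence (CI) when it results from separate restrictions on the Conditional Probability Distributions (CPDs) of a Bayesian network. Lemeire (2016) deduced from two postulates that there are only three such restrictions: non-minimality, determinism and proportional CPDs. We replace the postulates by the decomposition into irreducible components and ask which product constraints really occur. For one CPD, or several that share no unobserved variable, three widened cases are indeed exhaustive. We prove this through a sound and complete separation criterion for arbitrary given tables. For overlapping CPDs, product constraints are as complicated as arbitrary algebraic varieties. One CI on one graph with ten nodes has, as the domains vary, product components that reproduce every real variety defined over the algebraic numbers. At a generic positive point of such a component, no CPD forces an independence by itself, and this CI is the only non-Markovian one. Hence IPC does not imply faithfulness, even when every cause located in a single CPD is excluded. For linear Gaussian networks, IPC and minimality do imply faithfulness.

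**Keywords:** faithfulness, causality, independence of conditionals, product constraints, universality

## 1. Introduction

Faithfulness requires every Conditional Independence (CI) of a Bayesian network to be a d-separation of its Directed Acyclic Graph (DAG). It holds for typical parameters (Spirtes et al., 1993; Meek, 1995; Boeken et al., 2024). But it also rejects structure that nobody regards as a coincidence, such as a deterministic relation. The algorithmic Independence of Conditionals objects only to tuning between different Conditional Probability Distributions (CPDs) (Janzing and Schölkopf, 2010; Lemeire and Janzing, 2013).

To find the CIs that survive this weaker demand, Lemeire (2016) introduced Independence from Product Constraints (IPC), an idea he credits to Janzing. The parameters satisfying a CI are split into undecomposable pieces, and a piece is acceptable if it restricts each CPD separately. His Theorem 10 says that IPC implies faithfulness once non-minimality, determinism and proportional CPDs are excluded. It rests on two postulates. The first provides the decomposition. The second says that constraints linking different CPDs do not break up into product constraints. This leaves a question that seems not to have been studied: *which product constraints are there?* In particular, can CPDs that are harmless one at a time produce a CI together, and still satisfy IPC?

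We first determine exactly which CIs a given table forces when the other CPDs are free (Theorem 3). Three ingredients are known: D-separation for deterministic nodes (Geiger et al., 1990), deletion of edges that are vacuous in a context (Boutilier et al., 1996), and the factorization criterion for two independent causes of a collider (Shahar and Shahar, 2017). What is new is completeness for every table in every DAG: no further property of the table matters.

Our main result (Theorem 8) is that overlapping CPDs admit essentially arbitrary product constraints, in networks that satisfy IPC. Universality theorems go back to Mnëv (1988). The closest ones in probability concern *systems* of independence statements, for Gaussian variables (Boege, 2021) and for events (Ibeling et al., 2023), and we share with them the idea of expressing multiplication by independence. Here the graph is fixed, there is a single statement, and the component has to be a product. Earlier geometric work on unfaithful parameters (Uhler et al., 2013) measures their neighbourhoods and does not consider product structure.

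Section 2 fixes the definitions and Section 3 gives three examples. Sections 4 and 5 treat isolated and overlapping CPDs, and Section 6 the Gaussian case. We end with the practical consequences. The proofs are in the appendix.

## 2. Definitions

Except in Section 6, every variable has a finite domain with at least two values. The *family* $Fam(A)$ consists of a node $A$ and its parents. The CPD of $A$ is a table $\lambda_A$ with one row for each value of the parents. We let $\lambda_A$ range over the complex affine space of tables whose rows sum to one, and call a parameterization *positive* if all entries are positive reals.

For a statement $\sigma:\ \mathbf X\perp\!\!\!\perp\mathbf Y\mid\mathbf Z$, the *independence parameter subspace* $V(\sigma)$ is the set of parameterizations for which all $2\times2$ minors of all matrices $(P(\mathbf x,\mathbf y,\mathbf z))_{\mathbf x,\mathbf y}$ vanish. For probability tables this is just the CI. The statement is *Markovian* if it is a d-separation, and then $V(\sigma)$ is the whole space. We use that d-separation is equivalent to separation by $\mathbf Z$ in the moral graph of the ancestral set of $\mathbf X\cup\mathbf Y\cup\mathbf Z$ (Lauritzen et al., 1990).

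The set $V(\sigma)$ is algebraic, so it has a unique decomposition into irreducible components. This supplies what Lemeire's first postulate asks for, with the sum of the degrees of the components as complexity measure.

**Definition 1 (IPC)** *A product component of $V(\sigma)$ is an irreducible component of the form $W=\prod_A W_A$, where $W_A$ is a set of tables for $A$. A parameterization satisfies IPC if, for every CI $\sigma$ that it satisfies, it lies on a product component of $V(\sigma)$.*

A property holds at a *generic* point of an irreducible set if it holds outside a proper algebraic subset.

We keep Lemeire's names for the three exclusions. MIN says that no edge can be removed. INDET says that no variable is a function of the others. NOpCPD says that there is no *proportional* CPD, that is, no $P(z\mid y,\mathbf x)$ with a binary parent $Y$ for which $P(z\mid y_1,\mathbf x)/P(z\mid y_2,\mathbf x)$ is independent of the remaining parents $\mathbf x$.

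For vectors $p,f$ indexed by a domain we write $p(f)=\sum_h p(h)f(h)$, and $p(E)=p(1_E)$ for an event $E$. We denote by $\mathcal A(E)$ the space of functions that are constant on $E$ and on its complement.

## 3. Non-Markovian independencies from product constraints

Consider first $X\to Z\leftarrow Y$ with three ternary variables, and let

$$P(Z\mid x,y)=\big(f(x)g(y),\ f(x)(1-g(y)),\ 1-f(x)\big)$$

with non-constant $f,g$ taking values in $(0,1)$. The only non-Markovian CI is $X\perp\!\!\!\perp Y\mid Z$. That a ternary collider permits this was noted by Shahar and Shahar (2017). Near a positive point the CI restricts only the table of $Z$, so IPC holds. No parent is binary, so NOpCPD holds too. This shows only that the notion of a proportional CPD must be widened.

As a second example, take $U\to H\to X$ with $U,X$ binary and $H$ four-valued. Let $p,q$ be the two rows of $P(H\mid U)$, let $f(h)=P(X=1\mid h)$, and let $E$ contain two values of $H$. If

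$$p(E)=q(E)\qquad\text{and}\qquad f\in\mathcal A(E),$$

then $U\perp\!\!\!\perp X$. The cause moves probability only within two lumps, and the effect sees only the lump (compare Kemeny and Snell, 1960). These are separate restrictions, but they do not form a component. They lie inside the irreducible quadric $(q-p)(f)=0$, which couples the two tables. IPC therefore rejects a generic example of this kind.

As a third example, give $H$ a second child $Z$ that also sees only the lump, and an observed parent $S$ that selects among many pairs $(p,q)$. Lemma 6 will show that the lumping constraint is now a whole component for $U\perp\!\!\!\perp X\mid Z,S$. IPC still fails, because $U\perp\!\!\!\perp X\mid S$ holds as well and behaves as in the second example. To satisfy IPC we must keep one CI and destroy all its companions.

## 4. Independencies forced by isolated conditionals

Fix a context $\mathbf Z=\mathbf z$ and probability tables for a set $\mathbf F$ of nodes. Zeros are allowed. We call these CPDs *isolated* if the sets $Fam(A)\setminus\mathbf Z$, for $A\in\mathbf F$, are pairwise disjoint. A single CPD is always isolated.

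Substituting $\mathbf z$ in the table of $A$ gives a function of $Fam(A)\setminus\mathbf Z$. We assume that it is not identically zero, since otherwise the context is impossible. A function is *indecomposable* if it is not a product of two functions of complementary non-empty sets of its arguments. Write each substituted table as a product of non-negative indecomposable factors $k_B$ on disjoint *blocks* $B$ of variables. If $A\notin\mathbf Z$, summing over $A$ shows that every factor not involving $A$ is constant.

**Definition 2 (reduced graph)** *The graph $G^*$ and the set $\mathbf Z^*\supseteq\mathbf Z$ are obtained by applying the following rules to each $A\in\mathbf F$.*

1. *(Non-minimality.) If $A\notin\mathbf Z$, delete the edges into $A$ from parents outside the block of $A$.*
2. *(Proportionality.) If $A\in\mathbf Z$, delete all edges into $A$. For each block with a non-constant factor, add a new node with that block as its parents, and put it in $\mathbf Z^*$.*
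3. *(Determinism.) If a block consists of one variable and its factor is non-zero at only one value, put that variable in $\mathbf Z^*$.*

**Theorem 3** *Let the CPDs of $\mathbf F$ be isolated. Then $\mathbf X\perp\!\!\!\perp\mathbf Y\mid\mathbf Z=\mathbf z$ holds for all choices of the other CPDs if and only if $\mathbf Z^*$ d-separates $\mathbf X\setminus\mathbf Z^*$ from $\mathbf Y\setminus\mathbf Z^*$ in $G^*$. Otherwise it fails for almost all choices.*

For $\mathbf F=\emptyset$ this is the completeness of d-separation (Meek, 1995). The next condition excludes all three cases in every context.

**Definition 4 (PLAIN)** *A CPD is PLAIN if it is positive and, for each value $a$ of its node, the function $pa\mapsto P(a\mid pa)$ has two properties. It depends on each parent, whatever the values of the others. As a matrix in any two parents it has rank at least two, whatever the values of the others.*

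A network of PLAIN CPDs satisfies MIN, INDET and NOpCPD. For PLAIN tables, Definition 2 changes neither the unobserved ancestors of a statement nor the moral graph on them. Theorem 3 therefore gives the following.

**Corollary 5** *Isolated PLAIN CPDs force no non-Markovian independence, not even in a single context.*

The second example of Section 3 shows that this fails as soon as two CPDs share one unobserved variable.

## 5. The IPC condition and faithfulness

The main theorem uses two lemmas. The first says that lumping is rigid when it is seen by two children. Put

$$\Delta(p,q;g,f)=p(g)\,q(gf)-p(gf)\,q(g)=\langle p\wedge q,\ g\wedge gf\rangle .$$

In the third example, with $g=P(z\mid\cdot)$, this is the determinant whose vanishing expresses the CI. If $p,q$ sum to one, $f=a+a'1_E$ and $g=\alpha1_E+\alpha'1_{E^c}$, then

$$\Delta(p,q;g,f)=a'\alpha\alpha'\,\big(q(E)-p(E)\big).\tag{1}$$

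**Lemma 6** *Let $E$ be a non-empty proper subset of a domain of size $n\ge3$. Consider tuples of complex vectors $f$, $(g_z)_z$, $(p_s,q_s)_s$ with $\sum_zg_z=1$ and $p_s(1)=q_s(1)=1$. Suppose that at a given tuple $f$ and all $g_z$ are non-constant members of $\mathcal A(E)$, no $g_z$ has a zero, and the $p_s\wedge q_s$ span the hyperplane annihilating $1\wedge1_E$. Then, for all nearby tuples,*

$$\Delta(p_s,q_s;g_z,f)=0\ \ \forall s,z\quad\Longleftrightarrow\quad f,g_z\in\mathcal A(E)\ \ \forall z\ \text{ and }\ p_s(E)=q_s(E)\ \ \forall s .$$

*The spanning assumption holds for $\binom n2-1$ or more generic pairs with $p_s(E)=q_s(E)$.*

To remove the companion CIs we join two copies of the third example at $U$. Three observed roots $S,C,D$ decide which copy blocks the dependence. The resulting DAG $G_{10}$ is given in Table 1.

| Node | Parents | Number of values |
|---|---|---|
| $U$ | none | 2 |
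| $S,\ C,\ D$ | none | to be chosen |
| $H$ | $U,S$ | to be chosen |
| $H'$ | $U,S,C,D$ | 4 |
| $Z$ | $H,D$ | 3 |
| $Z'$ | $H',Z$ | 2 |
| $X$ | $H,C,Z'$ | 2 |
| $Y$ | $H',Z$ | 2 |

Table 1: The graph $G_{10}$.

We study the statement

$$\sigma_0:\quad X\perp\!\!\!\perp Y\mid Z,Z',S,C,D .$$

It is non-Markovian, since the path $X\leftarrow H\leftarrow U\to H'\to Y$ is open.

Two auxiliary graphs describe the two ways of blocking. In $G_L$, the node $H$ is split into $H_1$, with parent $S$ and children $X,Z$, and a childless $H_2$ with parents $H_1,U,S$. In $G_R$, the node $H'$ is split into $H'_1$, with parents $S,C,D$ and children $Y,Z'$, and a childless $H'_2$ with parents $H'_1,U,S,C,D$. In a statement about these graphs, a split node stands for both halves.

**Lemma 7** *A statement that is a d-separation in both $G_L$ and $G_R$, but not in $G_{10}$, equals $\sigma_0$ up to exchanging its two sides.*

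Call $T\subseteq\{\nu\in\mathbb C^k:\sum_i\nu_i=1\}$, with $k\ge2$, *admissible* if it is an irreducible component of a set defined by equations with rational coefficients, and its positive points are Zariski dense in it. Every irreducible variety that is defined over the real algebraic numbers and has a smooth real point becomes admissible after an affine change of coordinates. One moves that point into the open simplex and takes the equations of the union of the conjugate varieties.

**Theorem 8** *For every admissible $T$ there are domains for $S,C,D,H$ and a product component $W=\prod_AW_A$ of $V(\sigma_0)$ on $G_{10}$ with the following properties.*

1. *$W_H$ is isomorphic to $T\times\mathbb C^l$ for some $l$, and the projection onto $T$ is a marginal of one row of $P(H\mid U,S)$. Every other $W_A$ is an affine subspace. The positive points are Zariski dense in $W$.*
2. *In a neighbourhood of a generic positive $\lambda\in W$, the set $V(\sigma_0)$ coincides with $W$.*
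3. *At a generic positive $\lambda\in W$, every CPD is PLAIN and $\sigma_0$ is the only non-Markovian CI.*

*In particular, such a $\lambda$ satisfies IPC, MIN, INDET and NOpCPD, and is not faithful.*

For instance, $T=\{(\alpha,1-\alpha)\}$ gives a product component on which a conditional probability is forced to equal any prescribed algebraic number $\alpha\in(0,1)$. Other choices force a distribution to lie on an elliptic curve, or on a curve of any genus.

Under Definition 1, the conclusion of Theorem 10 of Lemeire (2016) therefore fails. Property 2 makes this largely independent of how the first postulate is read, since near $\lambda$ the entire independence parameter subspace is a product.

## 6. The linear Gaussian case

For centred linear Gaussian networks, $\lambda_j$ consists of the coefficients $b_{ij}$ of the edges $i\to j$ and the noise variance $v_j$. The set $V(\sigma)$ is defined by the covariance minors $\det\Sigma_{X\mathbf Z,Y\mathbf Z}$ for $X\in\mathbf X$ and $Y\in\mathbf Y$. These are polynomials in the parameters, so Definition 1 applies unchanged.

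**Theorem 9** *A linear Gaussian network with positive noise variances that satisfies IPC and MIN is faithful.*

The reason is that a change of units preserves every CI, and can move the parameters of any one CPD in all directions.

## 7. Practical application

Theorem 3 applies when some mechanisms are known, for example logic gates or selection rules, and the others are not. The blocks of a table can be found by a rank test on each bipartition of its variables. There are no more bipartitions than table entries, so for a given context the criterion takes polynomial time.

Lemeire (2016) distinguishes CIs that come from the graph, from one CPD, and from matched parameters of different CPDs. Our results divide the non-Markovian CIs accepted by IPC into two kinds:

1. those forced by isolated CPDs, which are exactly the ones given by Theorem 3;
2. those that need overlapping CPDs, whose constraints can be arbitrary admissible varieties.

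A CI of the second kind survives every independent change of the mechanisms within the sets $W_A$. Stability under such changes is thus no proof of a d-separation, even if each mechanism has been inspected and found PLAIN.

## 8. Conclusions

Non-minimality, determinism and proportionality, read in a context and without the restriction to binary parents, explain every CI that one conditional can force. They do not explain every CI permitted by IPC. On a single graph with ten nodes, product constraints already reproduce all admissible varieties.

We do not claim that ten nodes are necessary. The tables of $X,Y,Z,Z'$ in our construction have repeated rows. They violate Lemeire's condition COMPLEX, so they do not contradict his Theorem 12. Whether IPC implies faithfulness for PLAIN tables without repeated rows remains open.

## Appendix A. Proofs

### Proof of Theorem 3

Call the nodes of $\mathbf F$ and the new nodes *fixed*, and the others *free*. We turn $G^*$ into a Bayesian network. Free nodes keep their tables. A node of $\mathbf F\setminus\mathbf Z$ gets the normalized factor of its own block, and a node of $\mathbf F\cap\mathbf Z$ gets any positive distribution. A new node is binary and observed at $1$, with $P(1\mid b)$ proportional to $k_B(b)$. A variable added by rule 3 is observed at its only possible value. Conditioning on these values $\mathbf z^*$ gives the same law as conditioning the original network on $\mathbf z$. So d-separation is sufficient.

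If the CI fails for some choice, a minor is a non-zero polynomial, and the CI fails for almost all choices. It remains to assume that it always holds and to prove d-separation. We may take single nodes $X,Y\notin\mathbf Z^*$, and delete all nodes outside the ancestral set of $\{X,Y\}\cup\mathbf Z^*$ in $G^*$.

Call nodes outside $\mathbf Z^*$ *unobserved*. From now on a block is either the unobserved parent set of a new node, or the family of an unobserved fixed node, called its *head*. By isolation, the blocks are disjoint, their members other than heads are free, and all children of a head are free. The factor $k_B$ depends on each free member of $B$.

A value of an unobserved node is *possible* unless the factor of its block vanishes identically at that value. By indecomposability and rule 3, each unobserved node has at least two possible values.

**(1) Two sides.** Let

$$\Phi=\sum_{x,y}\xi(x)\eta(y)P(x,y,\mathbf z^*).$$

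The *arguments* of $\Phi$ are $\xi$, $\eta$ and the free tables. We let each table range over the vector space of real tables whose row sums are all equal. Then $\Phi$ is a non-zero multilinear form.

The minors of $(P(x,y,\mathbf z^*))_{x,y}$ are homogeneous in each table. They vanish on positive multiples of positive probability tables, which form an open set, so they vanish identically. A matrix of rank one over a unique factorization domain is a column times a row. Hence $\Phi=\Phi_1\Phi_2$, with $\xi$ occurring in $\Phi_1$ and $\eta$ in $\Phi_2$. By multilinearity each argument occurs in exactly one factor, which we call its *side*. Consequently:

$(*)$ If values are substituted for two arguments on different sides, and neither substitution alone makes $\Phi$ identically zero, then the two together do not.

**(2) Every free table matters.** A table is *flat* if its rows are equal. Let $\delta_j$ be the flat table concentrated at $j$. A *witness* for a free node $A$ is a choice of positive $\xi,\eta$ and positive probability tables for the other free nodes, such that:

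- only proper descendants of $A$ have non-flat tables, and these depend only on $A$ and its descendants;
- the value of $\Phi$ with $\delta_j$ at $A$ depends on $j$.

We record three computations. In the first two, $A'$ is a free child of an unobserved node $N$. We start from a witness for $A'$ and give $A'$ a table $L(j\mid i)$ that depends only on the value $i$ of $N$.

(a) Let $N$ be free, and let $R(i,j)$ be the value of $\Phi$ with $\delta_i$ at $N$ and $\delta_j$ at $A'$. The witness has a flat table at $N$, so $R(i,\cdot)$ is non-constant for some $i$. With $\delta_i$ at $N$ and $L$ at $A'$, we have $\Phi=\sum_jL(j\mid i)R(i,j)$.

(b) Let $N$ be the head of $B$. In the witness no free table depends on a parent in $B$, and the free members of $B$ have flat tables $\pi_A$. For any choice of these flat tables,

$$\Phi=\sum_b k_B(b)\,w(b)\,\gamma(b_N)\prod_{A\in B\text{ free}}\pi_A(b_A),\qquad \gamma(i)=\sum_jL(j\mid i)R(j).\tag{2}$$

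Here $R(j)$ is the sum over the variables outside $B$ with $\delta_j$ at $A'$, and it is non-constant. The weight $w$ is the product of those of $\xi,\eta$ whose variable lies in $B$.

(c) If all free tables are flat and all arguments outside $B$ are positive, then (2) holds for any block $B$, with $\gamma$ replaced by a positive constant.

We now show that every free $A$ has a witness, by induction in reverse topological order. If $A$ is observed, or is $X$ or $Y$, take flat tables and suitable $\xi,\eta$. Otherwise, if $A$ has a free child, use (a): changing one row of $L$ changes the value of $\Phi$ at one $\delta_i$ and at no other.

In the remaining case $A$ has a fixed child and so lies in a block $B$. If $B$ has a head with a free child, use (b). If not, its head is absent or is $X$ or $Y$, and we use (c). Either way, each member of $B$ other than $A$ is weighted in (2) by a vector that ranges, up to scale, over an open set. Since $k_B$ depends on $A$, a generic choice of these vectors is a witness.

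**(3) The side of a variable.** An argument *tests* an unobserved node $N$ at $i$ if it can be given a value that leaves $\Phi$ non-zero but annihilates all terms with $N\ne i$. By $(*)$, arguments that test $N$ at different values are on the same side.

The table of a free $N$ tests $N$ at every possible value, by means of $\delta_i$. Likewise $\xi$ tests $X$, and $\eta$ tests $Y$, at every possible value. For a free child $A'$ of $N$, consider the table

$$1_{\{N=i\}}\,(\delta_j-\delta_{j'}),\tag{3}$$

whose row sums are zero. For suitable $j,j'$, it tests a free $N$ at some value by (a), and a head $N$ at every possible value by (b).

Every head is $X$ or $Y$ or has a free child. So each unobserved node is tested by one argument at two different values. All arguments that test it therefore lie on one side, which we call the side of the node. The nodes $X$ and $Y$ are on different sides. The unobserved members of the family of a free node are all on the side of its table.

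**(4) Blocks.** In (2), put $\delta_{b_A}$ at each free member of $B$. Select the value of the head, if there is one, through (3) or through $\xi$ or $\eta$. Then $\Phi$ equals $k_B(b)$, up to a non-zero constant and positive functions of single variables. Each variable of $B$ enters through an argument on its own side. So $\Phi=\Phi_1\Phi_2$ factorizes $k_B$ according to the sides. As $k_B$ is indecomposable, $B$ lies on one side.

No family contains unobserved nodes of both sides. Hence $\mathbf Z^*$ separates $X$ from $Y$ in the moral graph. ■

### Proof of Lemma 6

The implication from right to left is (1). For the converse, note that near the given tuple the $p_s\wedge q_s$ still span a space of codimension at most one. The bivectors $g_z\wedge g_zf$ are non-zero and annihilate this space, so they are proportional. Thus the planes $\mathrm{span}(g_z,g_zf)$ all equal one plane $M$.

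Summing over $z$ gives $1,f\in M$, so $M=\mathrm{span}(1,f)$. Write $g_z=a+a'f$, where $a'\ne0$. Since $g_zf\in M$, we get $f^2\in M$. Hence $f$ satisfies a quadratic equation and takes at most two values. It is close to a non-constant member of $\mathcal A(E)$, so $f\in\mathcal A(E)$ and $M=\mathcal A(E)$. Now (1) gives $p_s(E)=q_s(E)$.

For the last assertion, write $p\wedge q=p\wedge(q-p)$. The vectors $p$ span $\mathbb C^n$, while $q-p$ ranges freely over the annihilator $K$ of $\mathcal A(E)$, which has codimension two. So these bivectors span $\mathbb C^n\wedge K$, which is the stated hyperplane. Some $\binom n2-1$ of them form a basis, and this is a Zariski open condition. ■

### Proof of Lemma 7

Let $\mathbf M$ be the conditioning set. Take nodes $A,B$, one from each side of the statement, that are d-connected in $G_{10}$.

Suppose that $H\in\{A,B\}\cup\mathbf M$. On an open path from $A$ to $B$, the node $H$ can then occur only as an endpoint or as the collider $U\to H\leftarrow S$. Replace it by a half adjacent to its neighbour in the first case, and by $H_2$ in the second. No other collider is an ancestor of $H$, because the parents of $H$ are roots. We obtain an open path in $G_L$, a contradiction.

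So $H\notin\{A,B\}\cup\mathbf M$. Then $H_2$ is an unobserved leaf, and $A,B$ are d-separated once $U\to H$ is deleted from $G_{10}$. Deleting an edge out of a root does not change the descendants of any collider. Every open path therefore uses $U\to H$. The same argument applies to $H'$. It follows that $U,H,H'\notin\{A,B\}\cup\mathbf M$, and that $A,B$ are d-separated once $U$ is deleted.

Let $An$ be the ancestral set of $\{A,B\}\cup\mathbf M$. It contains $H$ and $H'$, since they lie on an open path. Let $\Gamma$ be the moral graph of $An$ with $\mathbf M$ and $U$ removed. Then $A$ and $B$ are disconnected in $\Gamma$, and connected when $U$ is restored. The neighbours of $U$ are $H,H',S,C,D$, and the last three are neighbours of $H'$. So $H$ and $H'$ lie in different components of $\Gamma$, one containing $A$ and the other $B$. In particular, every common neighbour of $H$ and $H'$ other than $U$ belongs to $\mathbf M$.

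The node $S$ is a common neighbour. A child of $H'$ lies in $An$, so $Z\in An$, and $Z$ and $D$ are common neighbours. Thus $S,Z,D\in\mathbf M$. Since $H$ is not isolated in $\Gamma$, we must have $X\in An$. This makes $C$ and $Z'$ common neighbours, so they are in $\mathbf M$ too. Only $X$ and $Y$ remain for $A$ and $B$.

This holds for every d-connected pair of the statement. Given $\mathbf M=\{S,C,D,Z,Z'\}$, each of $U,H,H'$ is d-connected to both $X$ and $Y$, so none of them occurs in the statement. ■

### Proof of Theorem 8

**(1) Encoding $T$ by events.** Let $T$ be a component of a set $\tilde T$ defined over $\mathbb Q$. Using $\sum_i\nu_i=1$, we may define $\tilde T$ by non-zero homogeneous polynomials of a common degree $e\geq1$,

$$\varphi(\nu)=\sum_{w\in[k]^e}c_w\,\nu_{w_1}\cdots\nu_{w_e},$$

with integer coefficients $|c_w|\le m$, where $m\ge2$. Let $H=(\beta,\omega)$, with $\beta\in\{0,1\}$ and $\omega\in[k]^e\times[m]$. Write $c_\omega$ for $c_{(\omega_1,\dots,\omega_e)}$. Consider the following pairs $(\Omega^0,\Omega^1)$ of events in $\omega$:

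- $(\{\omega_i=a\},\{\omega_1=a\})$ for $2\le i\le e$ and $a\in[k]$;
- $(\{\omega_{e+1}=a\},\{\omega_{e+1}=1\})$ for $2\le a\le m$;
- $(\{\omega_{e+1}\le c_\omega\},\{\omega_{e+1}\le -c_\omega\})$ for each $\varphi$.

Let $\mu$ be a product distribution on $\omega$, possibly complex. It satisfies $\mu(\Omega^0)=\mu(\Omega^1)$ for the first two groups exactly when it has the form $\mu_\nu=\nu^{\otimes e}\otimes\mathrm{uniform}$. For the third group, $\mu_\nu(\Omega^0)-\mu_\nu(\Omega^1)=\varphi(\nu)/m$. So all the equalities hold exactly when $\mu=\mu_\nu$ with $\nu\in\tilde T$.

A *test* is a pair $(E,F)$ of events in $H$ of one of two types.

- Type 1: $E=\{\omega_i=a\}$, and $F$ prescribes the values of $\beta,\omega_1,\dots,\omega_{i-1}$. We include all such pairs with $1\le i\le e+1$.
- Type 2: $E=F=\{\omega\in\Omega^\beta\}$, for one of the pairs above.

List the events occurring in tests as $E_1,\dots,E_t$, with the repetition $E_1=E_2=\{\beta=0\}$ and with $E_3=\{\omega_1=1\}$. Each $\varphi$ has a positive zero, and hence coefficients of both signs. So all $\Omega^0,\Omega^1$ are non-empty and proper. It follows that each $E_i$ and its complement have at least two elements.

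Let $n\ge8$ be the number of values of $H$, and let $J=\binom n2-1$. We give $C$ and $D$ the domain $[t]$, and $S$ the domain $\{0\}\cup([t]\times[J])$. The domain of $H'$ is $\{1,2,3,4\}$, and $E'=\{1,2\}$.

**(2) The product set.** A *context* is a value $r=(s,c,d)$ of $(S,C,D)$. Let $p_s,q_s$ be the rows of $P(H\mid U,s)$ for $U=0,1$, and let $p'_r,q'_r$ be those of $P(H'\mid U,r)$. Put

$$\Delta_L=\Delta\big(p_s,q_s;\,P(z\mid\cdot,d),\,P(X=1\mid\cdot,c,z')\big),$$

$$\Delta_R=\Delta\big(p'_r,q'_r;\,P(z'\mid\cdot,z),\,P(Y=1\mid\cdot,z)\big).$$

Summing over the binary $U$ writes the matrix of $X$ and $Y$ as a product of $2\times2$ matrices. Therefore

$$\det\big(P(x,y,z,z',r)\big)_{x,y}=P(r)^2\,P(U=0)\,P(U=1)\;\Delta_L\,\Delta_R.\tag{4}$$

The four roots are left unrestricted. For the other nodes we define:

- $W_X$: $P(x\mid\cdot,c,z')\in\mathcal A(E_c)$ for all $x,c,z'$.
- $W_Z$: $P(z\mid\cdot,d)\in\mathcal A(E_d)$ for all $z,d$.
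- $W_Y$ and $W_{Z'}$: all $P(y\mid\cdot,z)$ and $P(z'\mid\cdot,z)$ lie in $\mathcal A(E')$.
- $W_H$: $p_s(E_i)=q_s(E_i)$ for $s=(i,j)$, while $p_0=\rho\otimes\mu_\nu$ and $q_0=\rho'\otimes\mu_\nu$. Here $\nu\in T$, and $\rho,\rho'$ are arbitrary distributions of $\beta$.

Call a context *left* if $\Delta_L$ vanishes identically on $W_H\times W_X\times W_Z$, and *right* otherwise. This does not depend on $z,z'$, because the sets are invariant under relabelling these values. It is a fixed partition of the contexts, independent of the parameter point. Finally we define:

- $W_{H'}$: $p'_r(E')=q'_r(E')$ for every right context $r$.

Let $W=\prod_AW_A$. By (1), $\Delta_R$ vanishes on $W$ in every right context. So $W\subseteq V(\sigma_0)$ by (4).

The parameterization of $W_H$ is polynomial, and it has a linear left inverse given by marginals. Hence $W_H$ is closed and isomorphic to $T\times\mathbb C^l$, with $\nu$ the $\omega_1$-marginal of $p_0$. The other factors are affine subspaces defined over the reals that contain positive points. So $W$ is irreducible and has property 1.

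We need to know the type of some contexts.

- The contexts $((i,j),c,d)$ with $E_c=E_d=E_i$ are left, by (1).
- The contexts $(0,c,d)$ with $(E_c,E_d)$ a test of type 1 are left. Indeed, $E_c$ is independent of $E_d$ under both $p_0$ and $q_0$, and has the same probability under both.
- The contexts $(0,c,d)$ with $(E_c,E_d)$ a test of type 2 are left, by (1) and the identity

$$(\rho'\otimes\mu-\rho\otimes\mu)(\omega\in\Omega^\beta)=\big(\rho'(1)-\rho(1)\big)\big(\mu(\Omega^1)-\mu(\Omega^0)\big).\tag{5}$$

- The contexts $((3,j),1,1)$ are right, since $p(E_3)=q(E_3)$ does not imply $p(E_1)=q(E_1)$. So there are at least $5=\binom42-1$ right contexts.

**(3) $W$ is a component.** Each of the following conditions holds on a non-empty Zariski open subset of $W$.

- $\Delta_L\ne0$ in all right contexts and $\Delta_R\ne0$ in all left contexts, for all $z,z'$. The first holds by definition. The second follows from (1), because $p'_r,q'_r$ are free in a left context.
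- The functions of $h$ or $h'$ in the tables of $X,Y,Z,Z'$ are non-constant. For each $d$, the three functions $P(z\mid\cdot,d)$ are pairwise non-proportional.
- For each $i$, the rows with $s=(i,j)$ satisfy the spanning assumption of Lemma 6 for $E_i$. The rows of $H'$ in right contexts satisfy it for $E'$.
- $\rho\ne\rho'$, and $\nu$ lies on no other component of $\tilde T$.

Let $\lambda\in W$ be positive and satisfy all of them. Consider a complex point of $V(\sigma_0)$ close to $\lambda$. By (4) and the first condition, it has $\Delta_L=0$ in all left contexts and $\Delta_R=0$ in all right contexts.

For each $z$, Lemma 6 applied to the right contexts puts its tables of $Y,Z',H'$ in $W_Y,W_{Z'},W_{H'}$. For each $i$ and $z'$, apply Lemma 6 to the contexts $((i,j),i,i)$. This puts its tables of $X,Z$ in $W_X,W_Z$, and gives the required equations for all rows of $H$ with $s\ne0$.

It remains to treat $p_0,q_0$. Let $(E,F)$ be a test of type 1. Since $\Delta$ is linear in $f$ and vanishes for constant $f$, we may replace the function of $X$ by $1_E$. The quadratic form $g\mapsto\Delta(p_0,q_0;g,1_E)$ on the plane $\mathcal A(F)$ vanishes at three pairwise non-proportional vectors, so it is zero. Taking $g=1_F$, $g=1_{F^c}$ and $g=1$ gives

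$$p_0(E\mid F)=q_0(E\mid F)=:\theta_1,\qquad p_0(E\mid F^c)=q_0(E\mid F^c)=:\theta_0,\qquad p_0(E)=q_0(E).$$

The denominators are non-zero near $\lambda$. The last equation reads $(\theta_1-\theta_0)(p_0(F)-q_0(F))=0$. The second factor is non-zero at $\lambda$, because $F$ prescribes $\beta$ and $\rho\ne\rho'$. So $\theta_1=\theta_0=p_0(E)$.

Thus, under both rows, $\omega_i$ is independent of $(\beta,\omega_1,\dots,\omega_{i-1})$ and has the same marginal. By the chain rule, $p_0=\rho\otimes\mu$ and $q_0=\rho'\otimes\mu$ for one product distribution $\mu$ and some $\rho\ne\rho'$. The tests of type 2, with (1) and (5), give $\mu(\Omega^0)=\mu(\Omega^1)$ for all pairs. By step (1), $\mu=\mu_\nu$ with $\nu\in\tilde T$. Near $\lambda$ this means $\nu\in T$.

So the point lies in $W$, which proves property 2. An irreducible component of $V(\sigma_0)$ containing $W$ therefore has a non-empty Euclidean open subset inside $W$. Such a subset is Zariski dense in the component, so the component equals $W$.

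**(4) The CPDs are PLAIN.** Apart from positivity, Definition 4 consists of finitely many Zariski open conditions. It suffices to meet each of them at some point of $W$.

For a fixed value of $H$ or $H'$, the entries for the different parent values can be prescribed arbitrarily. This holds because $\rho,\rho'$ are free, and the constrained events and their complements have at least two elements. For a fixed value of $X$, $Y$, $Z$ or $Z'$, the function of $h$ or $h'$ is an arbitrary element of a plane $\mathcal A(E)$. It can be chosen independently for each value of the other parents. In both cases each required dependence, and each required rank, can be attained.

**(5) There is no other non-Markovian CI.** There are finitely many statements, and $W$ is irreducible. So a statement that holds at a generic point holds on all of $W$. We restrict such a statement to two subfamilies of $W$, in which tables may contain zeros. In both, $C$ and $D$ are supported on $\{1,2\}$ and $Z$ on two values. Then $X$ and $Z$ depend on $H$ through $\beta$, in an arbitrary way. Unused rows are filled in as $W$ permits.

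In the first subfamily, $S$ is supported on $\{(1,1),(1,2)\}$. The node $H$ is supported on four values, two for each $\beta$, which we write as $(H_1,H_2)$ with $H_1=\beta$. The only restriction on these rows is that $H_1$ does not depend on $U$. The node $H'$ is supported on $\{1,3\}$. Its rows are free, because all eight contexts are left. We obtain all binary networks on $G_L$.

In the second subfamily, $S$ is supported on $\{(3,1),(3,2)\}$. The node $H$ is supported on two elements of $E_3$ with different $\beta$, so its rows are free. Write $H'=(H'_1,H'_2)$ with $H'_1=1_{E'}$, and let $H'_1$ not depend on $U$. We obtain all binary networks on $G_R$.

By Theorem 3 with $\mathbf F=\emptyset$, the statement is a d-separation in both graphs. By Lemma 7, it is Markovian or equals $\sigma_0$. This proves property 3.

Finally, a generic positive $\lambda$ lies on the product component $W$ of $V(\sigma_0)$. For each of its other CIs, the independence parameter subspace is the whole space, which is a product. So $\lambda$ satisfies IPC. ■

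### Proof of Theorem 9

Multiplying each variable $X_j$ by a non-zero complex number $t_j$ acts on the parameters by

$$b_{ij}\mapsto t_jb_{ij}/t_i,\qquad v_j\mapsto t_j^2v_j .$$

This multiplies every covariance minor by a non-zero number, so it preserves $V(\sigma)$. The group of these scalings is connected, so it preserves each irreducible component.

Let $\sigma$ hold at $\lambda$, and let $W=\prod_jW_j$ be a product component through $\lambda$. By MIN, all $b_{ij}$ are non-zero. The projection of the orbit of $\lambda$ to the $j$-th CPD therefore consists of all vectors with non-zero entries. The closed set $W_j$ contains this projection, so it is the whole space. Hence $\sigma$ holds for every linear Gaussian parameterization of the DAG. Such a statement is a d-separation (Spirtes et al., 1993). ■

## References

Tobias Boege. Incidence geometry in the projective plane via almost-principal minors of symmetric matrices. arXiv:2103.02589, 2021.

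Philip Boeken, Patrick Forré, and Joris M. Mooij. Are Bayesian networks typically faithful? arXiv:2410.16004, 2024.

Craig Boutilier, Nir Friedman, Moises Goldszmidt, and Daphne Koller. Context-specific independence in Bayesian networks. In *Proceedings of UAI*, 1996.

Dan Geiger, Thomas Verma, and Judea Pearl. Identifying independence in Bayesian networks. *Networks*, 20(5):507–534, 1990.

Duligur Ibeling, Thomas Icard, Krzysztof Mierzewski, and Milan Mossé. Probing the quantitative–qualitative divide in probabilistic reasoning. arXiv:2307.05659, 2023.

Dominik Janzing and Bernhard Schölkopf. Causal inference using the algorithmic Markov condition. *IEEE Transactions on Information Theory*, 56(10):5168–5194, 2010.

John G. Kemeny and J. Laurie Snell. *Finite Markov Chains*. Van Nostrand, 1960.

Steffen L. Lauritzen, A. Philip Dawid, Birgitte N. Larsen, and Hanns-Georg Leimer. Independence properties of directed Markov fields. *Networks*, 20(5):491–505, 1990.

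Jan Lemeire. Conditional independencies under the algorithmic independence of conditionals. *Journal of Machine Learning Research*, 17(151):1–20, 2016.

Jan Lemeire and Dominik Janzing. Replacing causal faithfulness with algorithmic independence of conditionals. *Minds and Machines*, 23(2):227–249, 2013.

Christopher Meek. Strong completeness and faithfulness in Bayesian networks. In *Proceedings of UAI*, pages 411–418, 1995.

Nikolai E. Mnëv. The universality theorems on the classification problem of configuration varieties and convex polytopes varieties. In *Topology and Geometry: Rohlin Seminar*, Lecture Notes in Mathematics 1346. Springer, 1988.

Doron J. Shahar and Eyal Shahar. A theorem at the core of colliding bias. *International Journal of Biostatistics*, article 20160055, 2017.

Peter Spirtes, Clark Glymour, and Richard Scheines. *Causation, Prediction, and Search*. Springer, 1993.

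Caroline Uhler, Garvesh Raskutti, Peter Bühlmann, and Bin Yu. Geometry of the faithfulness assumption in causal inference. *Annals of Statistics*, 41(2):436–463, 2013.
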